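# Nonparametric Composite Hypothesis Testing: Any Number of Hypotheses at the Error Exponent of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test sequence must be assigned to one of $M$ clusters of distributions that are known only through training sequences. For clusters separated in maximum mean discrepancy (MMD) or Kolmogorov–Smirnov (KS) distance, Li et al. bounded the average error probability by $M$ times an exponentially small term, which gives finite lower bounds on the discrimination capacity. We remove the factor $M$, so the capacity is infinite, and we find the optimal error exponent. For equally likely clusters of subexponential size, one explicit exponent is achievable however fast $M$ grows, and it cannot be improved even for $M=2$. Optimality holds for the KS distance at every separation, and for the MMD with kernels such as the Gaussian at separations up to three quarters of the largest possible. We also give finite-sample bounds, free of $M$, for the original nearest-neighbor tests.

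## I. Introduction

In channel coding, reliability is traded against rate: the best error exponent falls as messages are added, and it vanishes at capacity. Li, Wang, Bucci, Liang, Chen and Varshney [1] brought this viewpoint to nonparametric hypothesis testing. In their model, each of $M=2^{nD}$ hypotheses is a cluster of unknown distributions, and each distribution supplies $n$ training samples. The task is to identify the cluster that produced $n$ further samples. The *discrimination capacity* is the supremum of the rates $D$ at which the average error probability $P_e$ can vanish.

Suppose that the clusters have diameters at most $D_I$ and mutual distances at least $D_O>D_I$. For nearest-neighbor tests, the main theorems of [1] give

$$
P_e\le M\exp\Big(-\frac{n(D_O-D_I)^2}{96\mathcal K^2}\Big),\qquad
P_e\le 6M\exp\Big(-\frac{n(D_O-D_I)^2}{8}\Big). \tag{1}
$$

The first bound is for the squared MMD with a kernel $0\le k\le\mathcal K$, and the second is for the KS distance. Both suggest a tradeoff between rate and reliability.

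We show that there is no such tradeoff. Among very many training sequences, some will certainly be misleading. However, each one can interfere with only a few hypotheses, because the hypotheses are separated from one another. Charging each error to the training sequence that caused it removes $M$ from the bound.

### A. Main Contributions

- We construct a test with $P_e\le\Lambda e^{-nE+o(n)}$ uniformly in $M$, where $\Lambda$ is the mean cluster size. For equal priors, the explicit exponent $E$ is at least $D_O/(6\mathcal K)$ for the MMD and at least $D_O^2/3$ for the KS distance. No assumption on $D_I$ is needed, and unequal priors are also treated.
- We prove a matching converse for every $M\ge2$. It covers all KS separations, and all $D_O\le9\mathcal K/8$ for kernels such as the Gaussian. In these cases the minimax error exponent does not depend on the number of hypotheses.
- We show that the nearest-neighbor tests of [1] already achieve every discrimination rate.

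### B. Related Work

**Testing with training sequences:** The closest work is [1]. Zhu and Zhou [2] extend its MMD analysis to sequential tests and to test distributions that match no training distribution, a case not treated here. They keep $M$ fixed, and their fixed-length exponent for equal lengths is the one in (1). Zhou [3] obtains exponents of order $\mathrm{MMD}^4/\mathcal K^2$ for sequence matching. Finite alphabets are studied in [4]–[6], and optimal Neyman–Pearson exponents for kernel two-sample tests in [7].

**Many classes:** Growing numbers of classes appear in [8]–[10], where the conditions for reliability involve the number of classes. Kontorovich and Weiss [11] give a nearest-neighbor bound that is free of this number, for i.i.d. labeled data in doubling spaces.

**Techniques:** Our test combines Gutman's statistic [4] with a generalized likelihood comparison. Smoothed and restricted divergences for general alphabets go back to [13], [14]. The proofs use Maurey's sampling argument [15], sample compression [16], and a product construction of Assouad type [17]. Exponential moments like the one in Lemma 4 are related to Rademacher complexity in [18]. The pruning in Section III-D comes from [11], [12].

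## II. Problem Formulation

This section gives the model, the minimax criterion, and two preliminary lemmas. We write $pf=\int f\,dp$, and $\hat{\mathbf x}$ for the empirical distribution of a sequence $\mathbf x$.

### A. The Composite Testing Model

Cluster $m\in\{1,\dots,M\}$ has $M_m<\infty$ members and a known prior probability $\pi_m>0$. We index all members by a single letter, and write $m(j)$ for the cluster of $p_j$. Each $p_j$ generates a training sequence $\mathbf x_j$ of $n$ i.i.d. samples. One member $p_h$ also generates a test sequence $\mathbf y$ of $n$ i.i.d. samples. All sequences are independent, with joint law $\mathbb P_h$. For a test $\delta$, put

$$
P_e=\sum_{m=1}^M\pi_m\max_{h:\,m(h)=m}\mathbb P_h(\delta\ne m),\qquad \Lambda=\sum_{m=1}^M\pi_mM_m .
$$

This is the average error probability of [1], evaluated at the least favorable member of each cluster. The union bounds behind (1) run over training sequences, so they too involve the cluster sizes, although (1) does not display them.

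Our only assumption on the distributions is that, for some $0<\Delta<1$,

$$
d(p_i,p_j)\ge\Delta\quad\text{whenever } m(i)\ne m(j). \tag{2}
$$

For the KS distance on $\mathbb R$, we take $d=d_{KS}$ and $\Delta=D_O$. For the MMD, let $k$ be a measurable kernel with $0\le k\le\mathcal K$ and a separable reproducing kernel Hilbert space $\mathcal H$. With $\mu_p=\int k(\cdot,x)\,dp(x)$, we take

$$
d(p,q)=\frac{\|\mu_p-\mu_q\|_{\mathcal H}}{\sqrt{2\mathcal K}},\qquad \Delta=\sqrt{\frac{D_O}{2\mathcal K}} .
$$

As in the proofs of [1], $D_O$ here bounds the *squared* MMD. In both cases $d\le1$.

### B. Connection to the Reliability Function

Let $P_e^*(n,M,L)$ be the infimum over tests of the supremum of $P_e$ over all families of $M$ equally likely clusters that satisfy (2) and have at most $L$ members each. The limit of

$$
-\frac1n\ln P_e^*\big(n,\lceil2^{nD}\rceil,L\big)
$$

is the analogue of the reliability function of a channel. Corollary 2 identifies it and shows that it is constant in $D>0$.

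### C. Preliminaries on the Distances and the Exponent

For a function class $\mathcal F$ and independent uniform signs $\sigma_i$, define

$$
\mathfrak R_r(\mathcal F)=\sup_{z_1,\dots,z_r}\mathbb E\sup_{f\in\mathcal F}\frac1r\sum_{i=1}^r\sigma_if(z_i).
$$

**Definition 1.** A distance is *$\kappa$-regular* if $d(p,q)=\sup_{f\in\mathcal F}(qf-pf)$ for a countable class $\mathcal F$ of measurable $[0,1]$-valued functions such that:

- $\mathcal F$ contains $0$ and is closed under $f\mapsto1-f$ and under rational convex combinations;
- $\mathfrak R_r(\mathcal F)\le\kappa/\sqrt r$ for all $r$.

**Lemma 1.** *The KS distance and the normalized MMD are $4$-regular.*

For distributions on a finite set, let $B(P,R)=\sum_z\sqrt{P(z)R(z)}$. For numbers $a,w\in[0,1]$, let $B(a,w)=\sqrt{aw}+\sqrt{(1-a)(1-w)}$. Our exponent is

$$
E(\Delta)=-\ln\max_{\substack{a,b\ge0,\ a+b\le1\\ b+\Delta\le w\le1}}\big[1-(\sqrt a-\sqrt b)^2\big]B(a,w)^2 . \tag{3}
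$$

**Lemma 2.**

*(a) The function $E$ is finite, convex and nondecreasing on $[0,1]$. Moreover $E(\Delta)\ge\Delta^2/3$, and $E(\Delta)=\Delta^2/3+O(\Delta^4)$ as $\Delta\to0$.*

*(b) Let $P,R,P',R'$ be distributions on $\{0,1\}^2$ with $R(z_1=1)-P(z_1=1)\ge\Delta$ and $R'(z_2=1)-P'(z_2=1)\ge\Delta$. Then*

$$
B(P,P')\,B(P,R')\,B(R,P')\le e^{-E(\Delta)}.
$$

*(c) If $0<\Delta\le64/85$, then $e^{-E(\Delta)}\ge(1+\sqrt{1-\Delta})/2$, and (3) has a maximizer with $a+b=1$.*

Both lemmas are proved in Appendix D. Note that $64/85>3/4$.

## III. Main Results

We first construct the optimal test. We then analyze the tests of [1] and prove the converse.

### A. Divergence-Based Test

Let $d$ be $\kappa$-regular and let $n\ge(7/\Delta)^5$. Put

$$
\eta=1/\lceil n^{1/5}\rceil,\qquad \Delta'=\Delta-6\eta,\qquad \theta=E(\Delta')-\eta,
$$

$$
\mathcal G=\big\{\eta^2+(1-2\eta^2)\min(1,f/\eta):f\in\mathcal F\big\}.
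$$

For $g,g'\in\mathcal G$, let $W=W_{g,g'}$ be the channel that maps a sample $x$ to two independent bits with means $g(x)$ and $g'(x)$. Write $pW$ for its output distribution under input distribution $p$. Define

$$
G(j)=\sup_{g,g'}\min_P\big[D_{KL}(\hat{\mathbf y}W\|P)+D_{KL}(\hat{\mathbf x}_jW\|P)\big],
$$

$$
S(i,j)=\inf_g\sup_{g'}\min_{P,R}\big[D_{KL}(\hat{\mathbf y}W\|P)+D_{KL}(\hat{\mathbf x}_iW\|P)+D_{KL}(\hat{\mathbf x}_jW\|R)\big].
$$

Here $P,R$ are distributions on $\{0,1\}^2$, and the second minimum is subject to $R(z_1=1)-P(z_1=1)\ge\Delta'$. Thus $S(i,j)$ is the cost of explaining $\mathbf y$ and $\mathbf x_i$ by one source and $\mathbf x_j$ by a separated source.

Call $j$ a *candidate* if $G(j)<\theta$. Call a candidate $i$ a *winner* if

$$
S(i,j)<\theta+\frac1n\ln\frac{\pi_{m(i)}}{\pi_{m(j)}}\quad\text{for every candidate $j$ with } m(j)\ne m(i). \tag{4}
$$

The test outputs the cluster of the first winner, or cluster 1 if there is none.

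**Theorem 1.** *Let $d$ be $\kappa$-regular and assume (2). Suppose that the priors are equal or that $\Delta\le3/4$. Then, for every $M$ and every $n\ge(7/\Delta)^5$, this test satisfies*

$$
P_e\le\Lambda\exp\big(-nE(\Delta)+Cn^{4/5}\ln n\big),
$$

*where $C$ depends only on $\Delta$ and $\kappa$.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Assume (2) and $\Lambda=e^{o(n)}$. For both the MMD and the KS distance, the discrimination capacity is infinite under any priors. Under the conditions of Theorem 1, uniformly in $M$,*

$$
P_e\le e^{-nD_O/(6\mathcal K)+o(n)}\ \ \text{(MMD)},\qquad P_e\le e^{-nD_O^2/3+o(n)}\ \ \text{(KS)}.
$$

*Proof.* Combine Theorem 1 with Lemmas 1 and 2(a). For the first claim, replace $\Delta$ by $\min(\Delta,3/4)$. ∎

These exponents exceed those in (1) even when $M=2$ and $D_I=0$. For the MMD, the exponent becomes linear in $D_O/\mathcal K$ instead of quadratic.

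### B. Nearest-Neighbor MMD and KS Tests

The test above needs $\Delta$, and we do not claim that it can be computed efficiently. The tests of [1] need no parameter. They choose the training sequence closest to $\mathbf y$, as measured by the unbiased estimate of the squared MMD or by the empirical KS distance.

**Theorem 2.** *Assume (2) and equal priors. For all $n\ge2$ and all $M$, the MMD and KS tests of [1] satisfy, respectively,*

$$
P_e\le26\Lambda\exp\Big(-\frac{nD_O}{40\mathcal K}\Big),\qquad P_e\le6\Lambda\exp\Big(-\frac{nD_O^2}{18}\Big).
$$

*Proof.* See Appendix B. ∎

The proof uses the fact that an open ball of radius $\Delta/2$ meets at most one cluster. This radius cannot be increased. For example, let $c$ be uniform on $\{0,1\}$, and let $p_m$ be $(1-\Delta)c$ plus an atom of mass $\Delta$ at its own point of $(0,1)$. These distributions are $\Delta$-separated in KS distance, yet all lie at distance $\Delta/2$ from $c$.

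Theorem 1 overcomes this obstacle through Lemma 3. For all but $e^{o(n)}$ clusters, a given training sequence entirely misses a portion of mass almost $\Delta$ of each member, and the divergences detect this.

### C. Upper Bound on the Error Exponent

Call a kernel *decaying* if $k(x,x)=\mathcal K$ for all $x$ and, for every $\zeta>0$, there is an infinite set of points on which $k(x,x')\le\zeta\mathcal K$ whenever $x\ne x'$. Gaussian and Laplace kernels on Euclidean space are decaying.

**Theorem 3.** *Let $d$ be the KS distance, or the normalized MMD of a decaying kernel with $D_O\le9\mathcal K/8$ (that is, $\Delta\le3/4$). Then*

$$
\limsup_{n\to\infty}\ \sup_{M\ge2,\ L\ge1}\Big(-\frac1n\ln P_e^*(n,M,L)\Big)\le E(\Delta).
$$

*Proof.* See Appendix C. ∎

The proof uses clusters with one member, so a bound on $D_I$ would not change the conclusion.

**Corollary 2.** *Under the conditions of Theorem 3, for every sequence $M(n)\ge2$ and every $L(n)=e^{o(n)}$,*

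$$
\lim_{n\to\infty}-\frac1n\ln P_e^*\big(n,M(n),L(n)\big)=E(\Delta).
$$

*Proof.* Combine Theorems 1 and 3, using $\Lambda\le L(n)$. ∎

**Remark 1.** Infinite capacity is consistent with the Fano bound $\limsup_M\mathbb E_{h,h'}D_{KL}(p_h\|p_{h'})$ of [1]. For equally likely one-member clusters, Theorem 2 gives $P_e\le1/2$ at a length $n_0$ that is independent of $M$. Fano's inequality then yields $n_0\mathbb E_{h,h'}D_{KL}(p_h\|p_{h'})\ge\frac12\ln M-\ln2$. Hence that bound is infinite under (2).

**Remark 2.** Regularity cannot be dropped. Take the uniform distributions on the positive entries of the nonconstant rows of a Sylvester–Hadamard matrix. Their pairwise total variation distance is $1/2$. Their densities with respect to the uniform law are at most $2$, so under equal priors every test is correct with probability at most $2^n/M$.

### D. Large Clusters and Sequences of Unequal Length

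The factor $\Lambda$ can also be removed, at a cost in the exponent, when the generating member is drawn from a known prior.

**Proposition 1.** *Assume (2) for the KS distance or the normalized MMD, and let $h$ have a known distribution $(q_h)$. For any number and sizes of clusters, some test satisfies*

$$
\sum_hq_h\mathbb P_h(\delta\ne m(h))\le9e^{-n\Delta^2/36}.
$$

*Proof.* See Appendix B. ∎

If the sequences have different lengths, our achievability results apply after truncation to the shortest length $\gamma$. For bounded $\Lambda$, the error therefore vanishes for any growth of $M$ as soon as $\gamma\to\infty$. The rate guaranteed in [1] is zero when $\gamma=o(n)$.

## IV. Numerical Results

We evaluate the bounds for equally likely unit-variance Gaussians with consecutive integer means, as in the first experiment of [1]. For the KS distance, $D_O\approx0.3829$. For the kernel $e^{-(x-x')^2/2}$, $D_O=\frac2{\sqrt3}(1-e^{-1/6})\approx0.1773$. Table I is computed from the formulas and involves no simulation.

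**Table I.** Guaranteed exponents, in nats, for $M=2^{nD}$.

| Test and bound | MMD | KS |
|---|---|---|
| Nearest neighbor, (1) | $0.0003-D\ln2$ | $0.0183-D\ln2$ |
| Nearest neighbor, Theorem 2 | $0.0044$ | $0.0081$ |
| Divergence-based, Corollary 1 | $0.0295$ | $0.0488$ |

The last row is asymptotic. At moderate $n$, the remainder in Theorem 1 is large, and the first two rows are the usable bounds.

## V. Conclusion

Under MMD or KS separation, the discrimination capacity for the average error probability is infinite. In the cases covered by Corollary 2, adding hypotheses does not even reduce the minimax error exponent. We have not determined the optimal exponent for the MMD when $D_O>9\mathcal K/8$, or for unequal priors when $\Delta>3/4$.

## Appendix

### A. Proof of Theorem 1

We use two standard facts [19, Lemmas 26.2 and 26.9].

- *Symmetrization:* if $\mathbf z$ consists of $r$ i.i.d. samples from $c$, then $\mathbb E\sup_{f\in\mathcal F}(\hat{\mathbf z}f-cf)\le2\mathfrak R_r(\mathcal F)$.
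- *Contraction:* if $\psi$ is $A$-Lipschitz, then $\mathfrak R_r(\psi\circ\mathcal F)\le A\,\mathfrak R_r(\mathcal F)$.

Set

$$
\epsilon=\Delta-5\eta,\quad r=\lceil(64\kappa)^2\eta^{-4}\rceil,\quad \lambda=4\ln(1/\eta),\quad Z=n^re^{\lambda(r+3n\eta)}.
$$

For a tuple $T\in\{1,\dots,n\}^r$, write $\mathbf x_T$ for the corresponding subsample of $\mathbf x$, with repetitions.

Say that $p$ is *remote* from $\mathbf x=(x_1,\dots,x_n)$ if some $f\in\mathcal F$ satisfies $\min_if(x_i)\ge\eta$ and $pf\le\eta(1-\epsilon)$. Otherwise say that $p$ is *near* $\mathbf x$.

**Lemma 3.** *For every $\mathbf x$, at most $n^r$ clusters have a member near $\mathbf x$.*

*Proof.* Let $p$ be near $\mathbf x$. Fix $f\in\mathcal F$ and put $u=\min_if(x_i)$. If $u>\eta$, then $s\,pf>\eta(1-\epsilon)$ for each rational $s\in[\eta/u,1]$, because $sf\in\mathcal F$. Hence $pf\ge(1-\epsilon)u$. If $u\le\eta$, then $pf\ge0\ge(1-\epsilon)u-\eta$. In either case,

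$$
\max_i\,[pf-(1-\epsilon)f(x_i)]\ge-\eta .
$$

The vectors $(pf-(1-\epsilon)f(x_i))_{i\le n}$, for $f\in\mathcal F$, have compact convex closure in $\mathbb R^n$. By the minimax theorem, some distribution $c$ on $\{x_1,\dots,x_n\}$ satisfies $pf\ge(1-\epsilon)cf-\eta$ for all $f\in\mathcal F$.

Draw $r$ samples from $c$. By symmetrization, some tuple $T$ has $d(c,\hat{\mathbf x}_T)\le2\kappa/\sqrt r\le\eta$. Therefore

$$
pf\ge(1-\epsilon)\hat{\mathbf x}_Tf-2\eta\quad\text{for all }f\in\mathcal F. \tag{5}
$$

Suppose that $p$ and $q$ satisfy (5) with the same $T$. Adding (5) for $(p,f)$ and for $(q,1-f)$ gives $qf-pf\le\epsilon+4\eta=\Delta-\eta$. By (2), they belong to the same cluster. There are only $n^r$ tuples. ∎

Next, define $I(\mathbf x|p)=\sup_WD_{KL}(\hat{\mathbf x}W\|pW)$.

**Lemma 4.** *If $\mathbf x$ consists of $n$ i.i.d. samples from any $p$, then $\mathbb E\,e^{nI(\mathbf x|p)}\le Z$.*

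*Proof.* By contraction, both $\mathcal G$ and $1-\mathcal G$ have $\mathfrak R_r\le\kappa/(\eta\sqrt r)$. For fixed $z\in\{0,1\}^2$, the function $W(z|\cdot)$ is a product $uv=\frac14(u+v)^2-\frac14(u-v)^2$, with each factor ranging over one of these classes. A second contraction gives $\mathfrak R_r\le4\kappa/(\eta\sqrt r)$ for the class of such products.

Fix $\mathbf x$ and choose $T$ uniformly at random. For each $z$, the quantity $\sup_W[\hat{\mathbf x}_TW(z)-\hat{\mathbf x}W(z)]$ has mean at most $8\kappa/(\eta\sqrt r)$. It is nonnegative, since $\mathcal G$ contains a constant. The $\ell_1$ distance between two distributions is twice the sum of their positive differences. Hence, for every $\mathbf x$, some $T$ satisfies

$$
\sup_W\|\hat{\mathbf x}_TW-\hat{\mathbf x}W\|_1\le\frac{64\kappa}{\eta\sqrt r}\le\eta. \tag{6}
$$

Let $\mathcal L$ be the countable class of functions

$$
\ell(x)=\sum_zW(z|x)\ln\frac{V(z)}{pW(z)},
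$$

where $W$ ranges over our channels and $V$ over the rational distributions with all entries at least $\eta^4$. Every entry of $W$ is at least $\eta^4$. Thus the logarithms are bounded by $\lambda$ in absolute value, and $I(\mathbf x|p)=\sup_{\ell\in\mathcal L}\hat{\mathbf x}\ell$. Jensen's inequality gives $p(e^\ell)\le\sum_zV(z)=1$.

Enumerate $\mathcal L$, and let $\ell_T$ be its first member that maximizes $\hat{\mathbf x}_T\ell$ to within $\lambda\eta$. If $T$ satisfies (6), then $|\hat{\mathbf x}\ell-\hat{\mathbf x}_T\ell|\le\lambda\eta$ for all $\ell$, so $I(\mathbf x|p)\le\hat{\mathbf x}\ell_T+3\lambda\eta$. Consequently,

$$
e^{nI(\mathbf x|p)}\le e^{3n\lambda\eta}\sum_T\prod_{i=1}^ne^{\ell_T(x_i)} .
$$

For fixed $T$, condition on $\mathbf x_T$, which determines $\ell_T$. The factors whose indices occur in $T$ contribute at most $e^{\lambda r}$. The others are independent and have means at most $1$. Summing over $T$ proves the lemma. ∎

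We also need two inequalities for finite distributions:

$$
D_{KL}(V\|P)+D_{KL}(V\|P')\ge-2\ln B(P,P'), \tag{7}
$$

$$
B(U,P)B(V,P)\le\tfrac14\|\sqrt U+\sqrt V\|_2^2=\tfrac12\big(1+B(U,V)\big). \tag{8}
$$

The first follows from Jensen's inequality, and the second from the arithmetic–geometric mean and Cauchy–Schwarz inequalities. By Cauchy–Schwarz, merging letters cannot decrease $B$.

*Step 1: All winners lie in one cluster.* Fix any outer function $g$ in $S(i,j)$ and any outer function $g'$ in $S(j,i)$. Choose $g'$ and $g$, respectively, as the inner functions, and exchange the two bits in the second expression. With $W=W_{g,g'}$, the two minima sum to

$$
\begin{aligned}
&D_{KL}(\hat{\mathbf y}W\|P)+D_{KL}(\hat{\mathbf x}_iW\|P)+D_{KL}(\hat{\mathbf x}_jW\|R)\\
&\quad+D_{KL}(\hat{\mathbf y}W\|P')+D_{KL}(\hat{\mathbf x}_iW\|R')+D_{KL}(\hat{\mathbf x}_jW\|P'),
\end{aligned}
$$

where $P,R,P',R'$ satisfy the hypotheses of Lemma 2(b) with $\Delta'$. By (7) and that lemma, this sum is at least $2E(\Delta')$. Hence $S(i,j)+S(j,i)\ge2E(\Delta')>2\theta$. So (4) cannot hold for both $(i,j)$ and $(j,i)$.

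*Step 2: A sufficient condition for $h$ to win.* Put $J=I(\mathbf y|p_h)+I(\mathbf x_h|p_h)$ and $I_j=I(\mathbf x_j|p_j)$. Suppose that $J<\theta$ and that

$$
J+I_j<\theta+\frac1n\ln\frac{\pi_{m(h)}}{\pi_{m(j)}}\quad\text{whenever } m(j)\ne m(h)\text{ and $p_h$ is near }\mathbf x_j. \tag{9}
$$

Taking $P=p_hW$ shows that $G(h)\le J$, so $h$ is a candidate. Consider any $j$ in another cluster.

Suppose first that $p_h$ is near $\mathbf x_j$. Choose $f\in\mathcal F$ with $p_jf-p_hf\ge\Delta-\eta$. Since $\eta f\in\mathcal F$, the function $g=\eta^2+(1-2\eta^2)f$ lies in $\mathcal G$, and $p_jg-p_hg\ge\Delta'$. For every $g'$, the pair $P=p_hW$, $R=p_jW$ is feasible. Thus $S(h,j)\le J+I_j$, and (9) gives (4) for this $j$.

Suppose next that $p_h$ is remote from $\mathbf x_j$. The function witnessing this yields $g\in\mathcal G$ with

$$
\hat{\mathbf x}_jg=1-\eta^2,\qquad \hat{\mathbf x}_jg-p_hg\ge(1-2\eta^2)\epsilon\ge\Delta'. \tag{10}
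$$

For every $g'$, the pair $P=p_hW$, $R=\hat{\mathbf x}_jW$ is feasible. Thus $S(h,j)\le J<\theta$, which gives (4) for this $j$ when the priors are equal.

If the priors are unequal, then $\Delta\le3/4$, and we show that such a $j$ is not a candidate. Take $W=W_{g,g}$. By (10),

$$
B(p_hW,\hat{\mathbf x}_jW)\le B(p_hg,1-\eta^2)\le\sqrt{1-\Delta'}+\eta .
$$

Inequality (7) with $P'=V$ gives $D_{KL}(V\|P)\ge-2\ln B(V,P)$. Using this, (7), (8) and Lemma 2(c), we obtain

$$
\begin{aligned}
J+G(j)&\ge\min_P\big[D_{KL}(\hat{\mathbf y}W\|p_hW)+D_{KL}(\hat{\mathbf y}W\|P)+D_{KL}(\hat{\mathbf x}_jW\|P)\big]\\
&\ge-2\ln\max_P\big[B(p_hW,P)B(\hat{\mathbf x}_jW,P)\big]\\
&\ge-2\ln\frac{1+\sqrt{1-\Delta'}+\eta}{2}\ \ge\ 2E(\Delta')-2\eta=2\theta .
\end{aligned}
$$

Hence $G(j)>\theta$.

In all cases $h$ is a winner, and by Step 1 the test is correct.

*Step 3: Averaging.* Apply Markov's inequality to the failure of $J<\theta$ and of each condition in (9). For $j\ne h$, the sequence $\mathbf x_j$ is independent of $J$. Lemma 4 therefore gives

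$$
\pi_{m(h)}\mathbb P_h(\delta\ne m(h))\le Z^2e^{-n\theta}\Big(\pi_{m(h)}+\sum_j\pi_{m(j)}\mathbb E\big[e^{nI_j}\mathbf 1\{p_h\text{ near }\mathbf x_j\}\big]\Big).
$$

Sum this over one least favorable $h$ from each cluster. For fixed $j$, the indicators sum to at most $n^r$ by Lemma 3. Since $\sum_j\pi_{m(j)}=\Lambda\ge1$, another use of Lemma 4 gives

$$
P_e\le Z^2e^{-n\theta}(1+\Lambda n^rZ)\le2\Lambda n^rZ^3e^{-n\theta}.
$$

Finally, $\ln(n^rZ^3)=O(n^{4/5}\ln n)$, and convexity gives $E(\Delta)-E(\Delta')\le6\eta E(1)/(1-\Delta)$. Since $n\eta\le n^{4/5}$, the theorem follows. ∎

### B. Proofs of Theorem 2 and Proposition 1

Let $u=d(\hat{\mathbf x},p)$, where $\mathbf x$ consists of $n$ i.i.d. samples from $p$. For the KS distance, Massart's inequality [20] states that

$$
\mathbb P(u\ge s)\le2e^{-2ns^2}. \tag{11}
$$

For the normalized MMD, $\mathbb Eu^2\le1/(2n)$, and changing one sample changes $u$ by at most $1/n$. The bounded-differences inequality [21], in the form $\mathbb Ee^{s(u-\mathbb Eu)}\le e^{s^2/(8n)}$, gives

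$$
\mathbb E\exp(s\sqrt{2n}\,u)\le e^{s+s^2/4}\qquad(s\ge0). \tag{12}
$$

Write $u_j=d(\hat{\mathbf x}_j,p_j)$ and $v=d(\hat{\mathbf y},p_h)$.

*Proof of Theorem 2.* The selected index $j$ satisfies

$$
d(\hat{\mathbf x}_j,\hat{\mathbf y})\le d(\hat{\mathbf x}_h,\hat{\mathbf y})+\xi,
$$

with $\xi=0$ for KS and $\xi=1/\sqrt{2n}$ for the MMD. Indeed, the unbiased estimate of the squared MMD equals $2\mathcal K\,d(\hat{\mathbf x},\hat{\mathbf y})^2-\beta(\mathbf x)-\beta(\mathbf y)$. Here $n\beta(\mathbf x)$ is the mean diagonal entry of the kernel matrix of $\mathbf x$ minus its mean off-diagonal entry, so $0\le\beta\le\mathcal K/n$.

It follows that $d(\hat{\mathbf x}_j,p_h)\le u_h+2v+\xi$. If this sum is below $\Delta/2$ and the test errs, then $d(\hat{\mathbf x}_j,p_h)<\Delta/2$ and, by (2), $u_j>\Delta/2$. For each $j$, the first of these two inequalities can hold for members of at most one cluster. Averaging over clusters gives

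$$
P_e\le\max_h\mathbb P_h(u_h+2v+\xi\ge\Delta/2)+\Lambda\max_j\mathbb P(u_j>\Delta/2).
$$

For KS, (11) bounds this by $4e^{-n\Delta^2/18}+2\Lambda e^{-n\Delta^2/2}$.

For the MMD, put $\tau=\Delta\sqrt{n/2}$, so that $\tau^2=nD_O/(4\mathcal K)$. By (12), independence and Chernoff's bound,

$$
P_e\le e^{-(\tau-4)_+^2/5}+\Lambda e^{-(\tau-1)_+^2}\le\big(e^{16/5}+\Lambda e^{1/9}\big)e^{-\tau^2/10}.
$$

The last step uses $(\tau-4)_+^2\ge\tau^2/2-16$ and $(\tau-1)_+^2\ge\tau^2/10-1/9$. The prefactor is at most $26\Lambda$. ∎

*Proof of Proposition 1.* Join $i$ and $j$ by an edge if $m(i)\ne m(j)$ and $d(\hat{\mathbf x}_i,\hat{\mathbf x}_j)<2\Delta/3$. Delete a vertex cover of least $q$-weight. Output the cluster of the surviving empirical distribution nearest to $\hat{\mathbf y}$.

Let $\chi=\sup_p\mathbb P(u\ge\Delta/6)$. The set $\{j:u_j\ge\Delta/6\}$ is a vertex cover, so the expected deleted weight is at most $\chi$. Suppose that $h$ survives and $u_h,v<\Delta/6$. Then $d(\hat{\mathbf x}_h,\hat{\mathbf y})<\Delta/3$, while every survivor from another cluster is farther than $\Delta/3$ from $\hat{\mathbf y}$. The error is thus at most $3\chi$. By (11), or by (12) and $(s-1)_+^2\ge s^2/2-1$, we have $\chi\le3e^{-n\Delta^2/36}$. ∎

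### C. Proof of Theorem 3

*KS distance.* Let $(a,b,w)$ maximize (3). On three ordered points, put $P=(a,1-a-b,b)$, and let a bar denote reversal of the order. Let $R$ give mass $w$ to the third point and split $1-w$ between the first two in proportion to $\bar P$. If $a=1$, put this remaining mass on the first point. Then

$$
d(P,R)=d(\bar P,\bar R)\ge\Delta,\qquad B(P,\bar P)B(R,\bar P)^2=e^{-E(\Delta)} .
$$

Group the hypotheses into $\lfloor M/2\rfloor$ pairs. Give each pair three points in its own interval, with the intervals disjoint. Independently for each pair, choose its distributions to be $(P,R)$ or $(\bar R,\bar P)$ with equal probability. If $M$ is odd, let the last distribution be a point mass outside these intervals. Every resulting family satisfies (2).

Fix a pair and compare two situations. In the first, the choice is $(P,R)$ and the pair's first hypothesis is true. In the second, the choice is $(\bar R,\bar P)$ and its second hypothesis is true. The pair's two training sequences and $\mathbf y$ have joint law $\mu^n$ or $\nu^n$, where

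$$
\mu=P\otimes R\otimes P,\qquad \nu=\bar R\otimes\bar P\otimes\bar P .
$$

The remaining data are independent of these and have the same law in both situations. The two error probabilities therefore sum to at least $\sum\min(\mu^n,\nu^n)$.

We have $B(\mu,\nu)=e^{-E(\Delta)}$, and the involution $(z_1,z_2,z_3)\mapsto(\bar z_2,\bar z_1,\bar z_3)$ exchanges $\mu$ and $\nu$. Under the distribution proportional to $\sqrt{\mu\nu}$, the variable $\ln(\mu/\nu)$ is therefore bounded and symmetric. Let $Y_n$ be a sum of $n$ independent copies of it. By Jensen's inequality,

$$
\sum\min(\mu^n,\nu^n)=e^{-nE(\Delta)}\,\mathbb Ee^{-|Y_n|/2}\ge e^{-nE(\Delta)-c\sqrt n},
$$

where $c$ depends only on $\Delta$. Each situation has probability $1/(2M)$, and $\lfloor M/2\rfloor/(2M)\ge1/6$. Summing over the pairs gives

$$
P_e^*(n,M,L)\ge\tfrac16e^{-nE(\Delta)-c\sqrt n}. \tag{13}
$$

*MMD.* Fix $\Delta_1\in(\Delta,64/85]$ and put $\zeta=\Delta_1^2-\Delta^2$. Run the same construction for $\Delta_1$, using a maximizer with $a+b=1$ from Lemma 2(c). Each pair now uses only two points. Choose all the points so that their pairwise kernel values are at most $\zeta\mathcal K$.

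Within a pair, $d^2\ge(1-\zeta)\Delta_1^2\ge\Delta^2$. Every distribution has an atom of mass at least $\Delta_1$, because both $w$ and $a=1-b$ are at least $w-b$. Hence $\|\mu_p\|_{\mathcal H}^2\ge\mathcal K\Delta_1^2$. Distributions not in the same pair therefore satisfy $d^2\ge\Delta_1^2-\zeta=\Delta^2$.

Thus (2) holds, and (13) follows with $\Delta_1$ on its right-hand side. Let $n\to\infty$ and then $\Delta_1\downarrow\Delta$, using the continuity of $E$ on $(0,1)$. ∎

### D. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For KS, take the rational convex hull of $0$, $1$ and the indicators of $(-\infty,t]$ and $(t,\infty)$ for rational $t$. After sorting the points $z_i$, each generator contributes an initial or a final partial sum of the signs. By Doob's inequality, the largest absolute sum of each kind has mean at most $2\sqrt r$.

For the MMD, consider all $[0,1]$-valued functions $c+u/\sqrt{2\mathcal K}$ with $\|u\|_{\mathcal H}\le1$. Every such $u$ occurs, since $\|k(\cdot,x)-k(\cdot,x')\|_{\mathcal H}^2\le2\mathcal K$. Also $|u|\le\sqrt{\mathcal K}$, so $|c|\le2$. Since $\mathbb E\|\sum_i\sigma_ik(\cdot,z_i)\|_{\mathcal H}\le\sqrt{r\mathcal K}$, we get $\mathfrak R_r\le(2+1/\sqrt2)/\sqrt r$. The class is convex, contains $0$, is closed under $f\mapsto1-f$, and is separable in the supremum norm. Take a countable dense subclass with the required closure properties. ∎

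*Proof of Lemma 2.* The function

$$
\Phi(a,b,w)=\ln\big(1-a-b+2\sqrt{ab}\big)+2\ln B(a,w)
$$

is concave on $[0,1]^3$, with the value $-\infty$ allowed. Write $\phi_s=\arcsin\sqrt s$, so that $B(a,w)=\cos(\phi_w-\phi_a)$.

(a) The constraints in (3) are linear in $(a,b,w,\Delta)$, so $E$ is convex. It is clearly nondecreasing, and $E(1)=\ln4$.

For $a+b\le1$, Cauchy–Schwarz gives $1-a-b+2\sqrt{ab}\le B(a,b)$. Also $\phi_w-\phi_b\ge w-b\ge\Delta$. Since $-\ln\cos s\ge s^2/2$,

$$
-\Phi\ge\tfrac12(\phi_a-\phi_b)^2+(\phi_w-\phi_a)^2\ge\tfrac13(\phi_w-\phi_b)^2\ge\tfrac13\Delta^2 .
$$

The choice $(a,b,w)=(\frac12+\frac\Delta3,\frac12-\frac\Delta3,\frac12+\frac{2\Delta}3)$ gives $-\Phi=\Delta^2/3+O(\Delta^4)$.

(b) Here let a bar denote exchange of the two bits. The map $(P,R,P',R')\mapsto(\bar P',\bar R',\bar P,\bar R)$ preserves the constraints and the product. The product is log-concave, so by averaging we may assume that $P'=\bar P$ and $R'=\bar R$.

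Put $a=P(z_2=1)$, $b=P(z_1=1)$, $w=R(z_1=1)$ and $c=P(1,1)$. The product is

$$
B(P,\bar P)B(R,\bar P)^2\le\big[1-(\sqrt{a-c}-\sqrt{b-c})^2\big]B(a,w)^2 .
$$

Let $s=(a+b-1)_+$. Since $s\le c$, replacing $c$ by $s$ does not decrease the bracket. If $s>0$, consider $u\mapsto B(a-u,w-u)$ on $[0,a+w-1]$. This function is concave, it takes equal values at the endpoints, and the interval contains $s$. Hence $B(a,w)\le B(a-s,w-s)$. The point $(a-s,b-s,w-s)$ is feasible in (3), which proves (b).

(c) Let $Q=(1+t^2)(5-2t+t^2)$. The function $4(1-t)(1+2t)/Q$ equals $64/85$ at $t=1/2$ and $0$ at $t=1$. Choose $t\in[1/2,1)$ at which it equals $\Delta$, and set

$$
a_0=\frac1{1+t^2},\qquad b_0=\frac{t^2}{1+t^2},\qquad w_0=\frac{(2+t-t^2)^2}{Q}=1-\frac{(3t-1)^2}{Q}.
$$

Then $a_0+b_0=1$ and $w_0-b_0=\Delta$. The objective in (3) at this point is $\rho=8t/Q$.

Since $Q-(5+t^2)=t[t(1-t)^2+4t-2]\ge0$, we have

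$$
1-\rho=\frac{(1-t)^2(5+t^2)}{Q}\le(1-t)^2\le\frac14,
$$

$$
4\rho(1-\rho)\le\frac{32t(1-t)^2}{Q}\le\frac{8(1-t)}{Q}\le\Delta .
$$

Thus $2\rho-1\ge\sqrt{1-\Delta}$, which proves the first claim.

For the second claim, differentiation at $(a_0,b_0,w_0)$ gives

$$
\Phi_a=0,\qquad \Phi_b=\frac{(1-t)(1+t^2)}{2t^2},\qquad \Phi_w=-\frac{(1-t)Q}{2(2+t-t^2)(3t-1)}<0 .
$$

The sum $\Phi_b+\Phi_w$ has the sign of

$$
(2+t-t^2)(3t-1)-t^2(5-2t+t^2)=(1-t)(t^3+2t^2+3t-2),
$$

which is positive. Let $(a,b,w)$ be any maximizer of (3). Since $w-w_0\ge b-b_0$, concavity gives

$$
0\le\Phi(a,b,w)-\Phi(a_0,b_0,w_0)\le(\Phi_b+\Phi_w)(b-b_0).
$$

Hence $b\ge b_0$ and $w\ge w_0$. With $u=\sqrt b-\sqrt{a_0}$,

$$
\frac{\partial\Phi}{\partial a}(a_0,b,w)=\frac{u}{\sqrt{a_0}\,(1-u^2)}+\frac{\tan(\phi_w-\phi_{a_0})}{\sqrt{a_0(1-a_0)}} .
$$

This expression increases in $b$ and in $w$ and vanishes at $(b_0,w_0)$, so it is nonnegative. By concavity, $\Phi(\cdot,b,w)$ is nondecreasing on $[0,a_0]$. Since $a\le1-b\le a_0$, the point $(1-b,b,w)$ is also a maximizer. ∎
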